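\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\EE}{\mathbb{E}_{\cM_n}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Spectral Shape Formula for Check-Hybrid GLDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Paolini, Flanagan, Chiani and Fossorier for the exponent of the average weight distribution (the \emph{spectral shape}) of check-hybrid generalized low-density parity-check (GLDPC) codes. In these ensembles the variable nodes share one degree, and the check nodes are taken in fixed proportions from finitely many binary linear codes. The only delicate step is a lower bound on one coefficient of a large power of a polynomial. It is obtained by choosing the variable so that the largest terms on the two sides of that coefficient are equal, and then multiplying copies of these two terms. No saddle-point estimate, local limit theorem, Stirling approximation, Lagrange multiplier or convex duality is used. The proof includes both ends of the weight range and also applies to stopping sets.
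\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes go back to Tanner \cite{Tanner}, who allowed the parity checks of Gallager's LDPC codes \cite{Gallager} to be replaced by arbitrary linear block codes. In a \emph{check-hybrid} ensemble, several such codes occur at the check nodes (CNs), while the variable nodes (VNs) are repetition codes of one common length. Paolini, Flanagan, Chiani and Fossorier found a compact formula for the spectral shape of these ensembles \cite[Theorem~1]{PFCF} (see also \cite[Theorem~4.2]{FPCF12}). They deduce it by solving a $(4\times4)$ polynomial system from \cite{FPCF09}. That system rests on univariate and bivariate coefficient asymptotics from \cite{DRU}, based on Hayman's formula, and on two optimizations with Lagrange multipliers.

In this paper, the same formula is proved from first principles, at every normalized weight for which the spectral shape is defined. A standard count (as in \cite[Sec.~3.3]{MU} for LDPC codes) reduces the problem to the growth rate of the constant term of $Q(z)^k$, where $Q$ is a Laurent polynomial with nonnegative coefficients. This term is clearly at most $(\inf_{z>0}Q(z))^k$. All the difficulty lies in showing that the bound is exponentially tight along those $k$ for which the term is nonzero.

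This fact (Lemma~\ref{lemma:constant} below) is known, and several routes lead to it. One is a Gaussian estimate at a saddle point, by Hayman's formula \cite{DRU} or by a local limit theorem, as recently in \cite[Theorem~12]{Tavakoli}. Franks and Walter also use a Gaussian estimate in their extension to reductive groups \cite[Theorem~1.1]{FW}. A second route, associated in this setting with Burshtein and Miller \cite{BM}, is the method of types. It requires estimates of multinomial coefficients, a constrained entropy maximization, and an approximation of the maximizer by integer types of exactly the right weight. A third is Lanford's subadditivity method \cite{Lanford}. Its concise form due to Cerf and Petit \cite{CP}, who treat tail probabilities, is the closest in spirit to this paper. There one constructs an entropy function, proves that it is concave, computes its Legendre transform, and inverts the transform.

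The proof given here replaces these steps by one application of the intermediate value theorem and one product of monomials. It retains from the third route Fekete's supermultiplicativity argument \cite{Fekete}, which is written out in full, and the idea of mixing two weights that lie on either side of a target. The two terms that are mixed lie on an edge of a Newton polygon, and a polynomial loss is removed by the familiar tensor power trick \cite{Tao}. The contribution is the way in which these devices are combined. All CN types are treated at once, and periodic weight enumerators, such as those of single parity-check codes, need no separate treatment.

\section{Preliminary Definitions}\label{section:preliminaries}
We work with the ensemble $\cM_n$ of \cite{PFCF}. It has $n$ VNs, each a repetition code of length $q\ge2$, and a finite set $I_c$ of CN types. A CN of type $t$ is a nonzero binary linear code of length $s_t$, with weight enumerating function (WEF)
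\[
A^{(t)}(z)=\sum_{u=0}^{\bar u_t}A^{(t)}_u z^u ,\qquad A^{(t)}_0=1 ,
\]
of degree $\bar u_t\ge1$. A fixed fraction $\rho_t>0$ of the $qn$ edges ends at CNs of type $t$, so that there are $qn\rho_t/s_t$ such CNs. The $\rho_t$ are therefore rational, and $n$ ranges over the lengths for which all these counts are integers. The $qn$ VN sockets are joined to the $qn$ CN sockets by a uniformly random permutation. As in \cite{PFCF}, we write
\[
\int\!\rho=\sum_{t\in I_c}\frac{\rho_t}{s_t},\qquad
\gamma_t=\frac{\rho_t}{s_t\int\!\rho}\, .
\]

Let $N_w$ be the number of codewords of weight $w$. The \emph{weight spectral shape} is
\begin{equation}\label{eq:G_def}
G(\alpha)\triangleq\lim_{n\to\infty}\frac1n\log\EE[N_{\alpha n}] ,
\end{equation}
where $n$ runs through all lengths such that $\alpha n$ is an integer and the expectation is positive. This definition concerns rational $\alpha$ only; real $\alpha$ is considered in the Appendix. Logarithms are natural, and $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ with $0\log0=0$.

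\begin{definition}
For $z\ge0$, let
\[
W(z)=\prod_{t\in I_c}A^{(t)}(z)^{\rho_t/s_t},\qquad
M=\sum_{t\in I_c}\frac{\rho_t\bar u_t}{s_t}\le1 ,
\]
and
\[
\sff(z)=\frac{zW'(z)}{W(z)}
=\left(\int\!\rho\right)\sum_{t\in I_c}\gamma_t\,\frac{z\,\frac{\mathrm d}{\mathrm dz}A^{(t)}(z)}{A^{(t)}(z)}\, .
\]
\end{definition}

Note that $W^{qn}$ is the product of the WEFs of all CNs, a polynomial of degree $qnM$. The quantities $M$ and $\sff$ are those of \cite{PFCF}, where the first assertion below also appears.

\begin{lemma}\label{lemma:f}
The function $\sff$ is an increasing bijection from $[0,\infty)$ to $[0,M)$. For $0<\alpha<M$, the minimum of $z^{-\alpha}W(z)$ over $z>0$ is attained at $z=\sff^{-1}(\alpha)$.
\end{lemma}
\begin{IEEEproof}
For $z>0$, give the weight $u$ probability $A^{(t)}_uz^u/A^{(t)}(z)$. Applying $z\frac{\mathrm d}{\mathrm dz}$ to $\log A^{(t)}$ once gives the mean of $u$, and twice gives its variance, which is positive. Hence $\sff$ is strictly increasing. It is continuous, vanishes at $0$, and tends to $M$ as $z\to\infty$. Finally, $\log(z^{-\alpha}W(z))$ has derivative $(\sff(z)-\alpha)/z$.
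\end{IEEEproof}

\section{Growth Rate of Constant Terms}
The next lemma is the only asymptotic estimate needed. A \emph{term} of a Laurent polynomial means one of its nonzero monomials, coefficient included, after like powers have been collected.

\begin{lemma}\label{lemma:constant}
Let $Q$ be a nonzero Laurent polynomial with nonnegative coefficients, whose lowest exponent is at most $0$ and whose highest exponent is at least $0$. Let $c_k$ be the constant coefficient of $Q^k$. Then $K=\{k\ge1: c_k>0\}$ is infinite, and
\[
\lim_{k\to\infty,\;k\in K}c_k^{1/k}=\lambda\triangleq\inf_{z>0}Q(z)\, .
\]
\end{lemma}
\begin{IEEEproof}
Since $c_k\le Q(z)^k$ for all $z>0$, we have $c_k\le\lambda^k$. If the highest exponent is $0$, then $c_k=c_1^k=\lambda^k>0$ and we are done. Assume that it is positive, and let $d$ be the highest exponent minus the lowest.

Fix $j\ge1$, and consider the at most $dj+1$ terms of $Q(z)^j$. As $z$ runs over $(0,\infty)$, the maximum of the terms with positive exponent increases continuously from $0$ to $\infty$. The maximum of the other terms is positive, continuous and nonincreasing. Hence the two maxima take a common value $v>0$ at some $z=x$, and
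\begin{equation}\label{eq:balance}
\lambda^j\le Q(x)^j\le(dj+1)\,v\, .
\end{equation}
Let $pz^a$ and $p'z^{-b}$, with $a>0$ and $b\ge0$, be terms of $Q^j$ that equal $v$ at $x$. The product $(pz^a)^b(p'z^{-b})^a$ occurs in the expansion of $(Q^j)^{a+b}$. It does not depend on $z$, so it equals $v^{a+b}$. With $\ell=j(a+b)$, this gives
\begin{equation}\label{eq:one_length}
c_\ell\ge v^{a+b}=v^{\ell/j}>0\, .
\end{equation}

We finish with Fekete's argument. As $c_{k+k'}\ge c_kc_{k'}$, the set $K$ contains every positive multiple of $\ell$. For $k\in K$, let $r$ be the least element of $K$ congruent to $k$ modulo $\ell$. Then $c_k\ge c_r\,c_\ell^{(k-r)/\ell}$, and $r$ takes at most $\ell$ values. Therefore, by \eqref{eq:one_length} and \eqref{eq:balance},
\[
\liminf_{k\to\infty,\;k\in K}c_k^{1/k}\ge c_\ell^{1/\ell}\ge v^{1/j}\ge\frac{\lambda}{(dj+1)^{1/j}}\, .
\]
Letting $j\to\infty$ completes the proof.
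\end{IEEEproof}

\section{Spectral Shape of Check-Hybrid GLDPC Codes}
We can now prove \cite[Theorem~1]{PFCF}, which is formula \eqref{eq:main} below.

\begin{theorem}[Spectral shape of check-hybrid GLDPC codes]\label{thm:main}
For the ensembles of Section~\ref{section:preliminaries} and every rational $\alpha\in[0,M]$, the limit \eqref{eq:G_def} runs over infinitely many $n$, exists, and equals
\begin{equation}\label{eq:inf_form}
G(\alpha)=(1-q)h(\alpha)+q\log\inf_{z>0}z^{-\alpha}W(z)\, .
\end{equation}
In particular, for rational $\alpha\in(0,M)$,
\begin{align}\label{eq:main}
G(\alpha)&=(1-q)h(\alpha)-q\,\alpha\log\sff^{-1}(\alpha)\notag\\
&\qquad+q\left(\int\!\rho\right)\sum_{t\in I_c}\gamma_t\log A^{(t)}(\sff^{-1}(\alpha))\, .
\end{align}
\end{theorem}
\begin{IEEEproof}
A fixed word of weight $w$ places ones on a uniformly random set of $qw$ of the $qn$ CN sockets. It is a codeword exactly when every CN sees a local codeword, and $W^{qn}$ enumerates by size the sets with this property. Writing $[z^i]$ for the coefficient of $z^i$, we obtain
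\begin{equation}\label{eq:count}
\EE[N_w]=\binom{n}{w}\binom{qn}{qw}^{-1}[z^{qw}]\,W(z)^{qn}\, .
\end{equation}

The lengths $n$ for which $\alpha n$ and all $qn\rho_t/s_t$ are integers are the multiples $n=kn_0$ of some $n_0$. The Laurent polynomial $Q(z)=(z^{-\alpha}W(z))^{qn_0}$ has extreme exponents $-\alpha qn_0\le0$ and $(M-\alpha)qn_0\ge0$, so Lemma~\ref{lemma:constant} applies to it. For $w=\alpha n$, the last factor in \eqref{eq:count} is $c_k$. Thus the lengths in \eqref{eq:G_def} are exactly the $kn_0$ with $k\in K$, and along them
\[
\frac1n\log c_k\to q\log\inf_{z>0}z^{-\alpha}W(z)\, .
\]
The same lemma, applied to $(z^{-\alpha}(1+z))^{n_0}$, gives the usual estimate
\[
\frac1n\log\binom{n}{\alpha n}\to\log\inf_{z>0}z^{-\alpha}(1+z)=h(\alpha)\, .
\]
The two binomial coefficients in \eqref{eq:count} therefore contribute $h(\alpha)-qh(\alpha)$. This proves \eqref{eq:inf_form}, and Lemma~\ref{lemma:f} turns it into \eqref{eq:main}.
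\end{IEEEproof}

Note that \eqref{eq:count} vanishes for $w>Mn$, so the theorem covers every $\alpha$ for which \eqref{eq:G_def} has a meaning. Since $W(z)$ increases and $z^{-M}W(z)$ decreases, \eqref{eq:inf_form} gives $G(0)=0$ and
\[
G(M)=(1-q)h(M)+q\left(\int\!\rho\right)\sum_{t\in I_c}\gamma_t\log A^{(t)}_{\bar u_t}\, .
\]
These are also the one-sided limits of \eqref{eq:main}, because $\sff(z)=O(z)$ as $z\to0$ and $M-\sff(z)=O(1/z)$ as $z\to\infty$.

Linearity of the local codes was never used, so the same proof yields the following statement.

\begin{corollary}[Stopping set size spectral shape]
For each CN type, fix a family of subsets of its sockets that contains the empty set and at least one other set, and let $A^{(t)}$ enumerate this family by size. Let $N_w$ count the sets of $w$ VNs whose edges meet every CN in a member of its family. Then Theorem~\ref{thm:main} holds, with $W$, $M$ and $\sff$ formed from these enumerators.
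\end{corollary}

Taking the local stopping sets under bounded distance or maximum \emph{a posteriori} decoding gives the two stopping set formulas of \cite{PFCF}.

\section{Example}
\begin{example}[Tanner code with $(7,4)$ Hamming CNs]
As in \cite[Example~1]{PFCF}, let $q=2$ and let every CN have WEF $A(z)=1+7z^3+7z^4+z^7$. For $\alpha=1/7$ we have $n_0=7$ and
\[
Q(z)=z^{-2}A(z)^2=z^{-2}+14z+14z^2+49z^4+\dots+z^{12}.
\]
Here $c_1=0$, so the length $n=7$ is excluded from \eqref{eq:G_def}. For $j=1$, the two maxima in the proof of Lemma~\ref{lemma:constant} meet at $x=14^{-1/3}$, where they are attained by $14z$ and $z^{-2}$. The product $(14z)^2z^{-2}$ shows that $c_3\ge196$. The construction thus finds a length with a nonzero constant term by itself. Numerically, $\lambda\approx16.11$ and $G(1/7)=-h(1/7)+\frac17\log\lambda\approx-0.013$.
\end{example}

\section{Conclusion}
The spectral shape formula for GLDPC ensembles with a regular VN set and a hybrid CN set has been derived from an exact count and one elementary lemma on constant terms. The argument determines the exponent only, and does not supply the polynomial prefactor that a saddle-point analysis provides. The more general theorem of \cite{FPCF09}, which allows irregular and generalized VNs, has not been addressed.

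\appendices
\section{Real Values of the Normalized Weight}
This appendix is not needed for Theorem~\ref{thm:main}. It shows that the same two terms also handle weights with $w/n$ merely tending to $\alpha$, a case that \eqref{eq:G_def} leaves out.

\begin{lemma}\label{lemma:moving}
Let $P$ be a polynomial of degree $d\ge1$ with nonnegative coefficients and $P(0)>0$, and let $c(k,w)=[z^w]P(z)^k$. Along any sequence of pairs $(k,w)$ with $k\to\infty$, $w/k\to\mu$ and $c(k,w)>0$,
\[
c(k,w)^{1/k}\to\lambda\triangleq\inf_{z>0}z^{-\mu}P(z)\, .
\]
\end{lemma}
\begin{IEEEproof}
Necessarily $0\le\mu\le d$. The upper limit is at most $\lambda$, because $c(k,w)\le z^{-w}P(z)^k$ for each $z>0$. For the lower limit, split the sequence according to the sign of $w-k\mu$. If pairs with $w=k\mu$ occur, then $\mu$ is rational, say with least denominator $g$, and they are covered by Lemma~\ref{lemma:constant} with $Q=(z^{-\mu}P)^g$. The other two cases are interchanged by replacing $P(z)$, $w$, $\mu$ with $z^dP(1/z)$, $dk-w$, $d-\mu$, which preserves $\lambda$. We may thus assume $w>k\mu$ throughout, and hence $\mu<d$.

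Fix $j\ge1$. The argument leading to \eqref{eq:balance} does not require integer exponents. Applied to $z^{-j\mu}P(z)^j$, it gives $x>0$ and integers $u\le j\mu<u'$ such that
\[
v\triangleq c(j,u)\,x^u=c(j,u')\,x^{u'}\ge\frac{P(x)^j}{dj+1}\, .
\]
Write $(k,w)=a\,(j,u)+b\,(j,u')$. With $D=j(u'-u)$,
\[
a=\frac{ku'-jw}{D}\to\infty ,\qquad b=\frac{jw-ku}{D}>0\, .
\]
Sort the pairs of the sequence into at most $D^2$ classes by the fractional parts of $a$ and $b$. In each class, fix a pair $(k_0,w_0)$, with coordinates $(a_0,b_0)$, that minimizes the positive integer $Db$. For every sufficiently late pair of that class, $a-a_0$ and $b-b_0$ are nonnegative integers with sum $(k-k_0)/j$. Expanding $P^k=P^{k_0}(P^j)^{a-a_0}(P^j)^{b-b_0}$ then gives
\[
c(k,w)\,x^w\ge c(k_0,w_0)\,x^{w_0}\,v^{(k-k_0)/j}\, .
\]
Since there are finitely many classes,
\[
\liminf c(k,w)^{1/k}\ge x^{-\mu}v^{1/j}\ge\lambda\,(dj+1)^{-1/j} ,
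\]
and we let $j\to\infty$.
\end{IEEEproof}

\begin{corollary}
Consider the ensembles of Section~\ref{section:preliminaries} and any real $\alpha\in[0,M]$. Along any sequence of lengths and weights with $n\to\infty$, $w/n\to\alpha$ and $\EE[N_w]>0$, the quantity $\frac1n\log\EE[N_w]$ tends to the right-hand side of \eqref{eq:inf_form}.
\end{corollary}
\begin{IEEEproof}
The lengths for which $\cM_n$ exists are the multiples of some $n_1$. Apply Lemma~\ref{lemma:moving} to the three factors of \eqref{eq:count}, with $P$ equal to $(1+z)^{n_1}$, $(1+z)^{qn_1}$ and $W(z)^{qn_1}$, respectively.
\end{IEEEproof}

\end{document}
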